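# A FULLY POLYNOMIAL BUDGET-AUGMENTATION SCHEME FOR ROBUST PROBLEMS WITH CONVEX COSTS OF CUMULATIVE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking a solution of a robust lot-sizing, scheduling or routing problem often amounts to maximizing a sum of convex functions of the partial sums of the uncertain parameters. For the budgeted polytope of Bertsimas and Sim, Santos, Agra, Poss and Nace solved this adversarial problem in pseudo-polynomial time and conjectured that it is NP-hard. We show that any such hardness disappears when the budget Γ may be exceeded slightly. For rational piecewise linear convex costs, a deterministic algorithm, polynomial in the input length and $1/\epsilon$, finds a scenario of budget $\Gamma+\epsilon$ whose cost is at least the exact worst-case cost for budget Γ. No assumption is made on the magnitudes of the deviations or of the costs. Consequently, robust feasibility of a given solution is decided exactly in polynomial time for every integer Γ with at most one exception. The scheme extends to separable convex budgets, to hard release times and, up to an additive error that enters the running time logarithmically, to convex costs given by an oracle. For weighted budgets, its dependence on $\Gamma/\epsilon$ cannot be made polylogarithmic unless P = NP. We do not settle the case $\epsilon=0$ for the Bertsimas–Sim polytope.

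**Key words.** Robust optimization, Budgeted uncertainty, Dynamic programming, Resource augmentation, Convex maximization.

## 1. Introduction.

In many robust optimization problems, uncertainty accumulates over time. A stock level depends on all past demands, and an arrival time depends on all past travel times. The resulting penalties are convex in the uncertain vector. Finding the worst scenario is therefore a convex *maximization* problem, and the usual dualization of robust constraints does not apply.

Santos, Agra, Poss and Nace [12] studied such problems in the form

$$
(\mathbf P_\Gamma)\qquad \min\ c^Tz\quad\text{s.t.}\quad z\in\mathcal Z,\qquad \sum_{i=1}^n f_i(\xi_1+\dots+\xi_i,\,z)\le d^Tz,\quad\forall \xi\in\Xi^\Gamma .
$$

Each $f_i$ is a maximum of affine functions, and $\Xi^\Gamma$ is the polytope of Bertsimas and Sim [4],

$$
\Xi^\Gamma=\{\xi:\ \xi_i=\bar\xi_i+\hat\xi_i\eta_i,\ \|\eta\|_\infty\le1,\ \|\eta\|_1\le\Gamma\},\tag{1.1}
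$$

with $\hat\xi\ge0$. Budgets larger than $n$ give the same set as $\Gamma=n$. Fixing $z$ and dropping it from the notation gives the adversarial problem

$$
(\mathbf{AP})\qquad \operatorname{opt}(\Gamma)=\max_{\xi\in\Xi^\Gamma}\ \sum_{i=1}^n f_i(\xi_1+\dots+\xi_i).
$$

Row-and-column generation for $(\mathbf P_\Gamma)$ solves (**AP**) at every iteration. The dynamic programming algorithm (DPA) of [12] takes time proportional to the magnitude of the deviations $\hat\xi$, and its authors conjecture that (**AP**) is NP-hard.

The budget is a modeling choice. In the experiments of [12], for instance, it is obtained by rounding up a value given by a probabilistic bound. We prove that an inverse polynomial tolerance on this single number makes the problem polynomial.

**THEOREM 1.1.** *Let each $f_i$ be a maximum of explicitly listed rational affine functions, and let $\bar\xi,\hat\xi$, $\Gamma\in[0,n]$ and $\epsilon>0$ be rational. A deterministic algorithm, polynomial in the input length and $1/\epsilon$, finds $\xi\in\Xi^{\Gamma+\epsilon}$ such that*

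$$
\sum_{i=1}^n f_i(\xi_1+\dots+\xi_i)\ \ge\ \operatorname{opt}(\Gamma).
$$

### 1.1. Contributions and literature review.

Theorem 1.1 loses nothing in the objective, so it can certify that a robust constraint holds exactly. We derive two consequences.

- For a given $z$, the robust constraint is decided exactly in time polynomial in the input length and in the inverse distance from Γ to the budget at which $z$ ceases to be feasible. This is polynomial for all integer budgets but at most one (Corollary 4.1).
- When $\mathcal Z$ is a rational polytope, we compute a solution that is feasible for $(\mathbf P_\Gamma)$ and costs no more than the optimum of $(\mathbf P_{\Gamma+\epsilon})$, provided the latter is feasible. The time is polynomial in the input length and $1/\epsilon$ (Corollary 4.2).

Our general result, Theorem 3.5, allows arbitrary convex costs and separable convex budgets. It covers the inventory distribution and time-window problems for which [12] gives pseudo-polynomial algorithms, as well as ellipsoidal uncertainty with diagonal scaling.

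Exact methods for (**AP**) go back to Bienstock and Özbay [5], who use dynamic programming and mixed-integer programming. Conservative tractable reformulations are studied in [1, 6, 11]. The FPTAS of [12] controls the relative error of the objective, under a condition on the ratios of the cost coefficients. That guarantee is incomparable with ours: its scenario lies in $\Xi^\Gamma$, but it may miss a violation of the robust constraint. Guillaume, Kasperski and Zieliński [8] obtain complexity results for a different model, in which the budget applies to the cumulative demands themselves. To our knowledge, no polynomial algorithm with the guarantee of Theorem 1.1 was known.

The proof uses several earlier ideas. For box uncertainty, Bertsimas, Iancu and Parrilo [3] observe that only the vertices of a planar convex hull in the (state, cost) plane matter. Enumerating a multiplier for the budget is the device of [4]. The fact that random perturbations keep dynamic programs small is familiar from smoothed analysis [2], and choosing the best of several shifts recalls [9]. Relaxing a constraint instead of the objective is the dual approximation paradigm of [10].

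We combine these ideas as follows. The budget is not dualized, which would create a duality gap. It is tracked exactly, and the multiplier serves only to discard transitions. If the multiplier is known exactly, the hulls grow additively at each stage. If it is known only approximately, they may grow by a large factor. We show that a small reward per unit of budget, chosen deterministically for all guesses at once, reduces this factor to $1+1/n$. The error caused by the rewards is then paid for by a little extra budget.

Two limitations should be stated. We neither prove nor disprove the conjecture of [12], which concerns $\epsilon=0$. Also, our polynomial has high degree, and we make no claim of practical efficiency.

### 1.2. Structure of the paper.

Section 2 defines the general model. Section 3 presents the DPA and proves the main theorem. Section 4 turns to robust feasibility and to $(\mathbf P_\Gamma)$, and Section 5 treats three extensions. The appendix contains the hardness result for weighted budgets.

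## 2. The framework.

### 2.1. Costs and uncertainty sets.

A scenario $\xi\in\mathbb R^n$ drives a scalar state:

$$
s_0=0,\qquad x_i=s_{i-1}+\xi_i,\qquad s_i=\varphi_i(x_i),\qquad i=1,\dots,n.
$$

Its cost is $F(\xi)=\sum_{i=1}^nf_i(x_i)$, where $f_i,\varphi_i:\mathbb R\to\mathbb R$.

**ASSUMPTION 1.** *Every $f_i$ is convex. Moreover, either* (a) *every $\varphi_i$ is affine, or* (b) *every $f_i$ and every $\varphi_i$ is convex and non-decreasing.*

The adversary splits its budget among the stages. From now on,

$$
\Xi^\Gamma=\Big\{\xi:\ \exists\, b\ge0,\ \sum_{i=1}^n b_i\le\Gamma,\ \ \ell_i(b_i)\le\xi_i\le u_i(b_i),\ i=1,\dots,n\Big\},\tag{2.1}
$$

and $\operatorname{opt}(\Gamma)=\max_{\xi\in\Xi^\Gamma}F(\xi)$.

**ASSUMPTION 2.** *The functions $\ell_i,u_i:[0,\infty)\to\mathbb R$ are continuous, $u_i$ is concave and non-decreasing, $\ell_i$ is convex and non-increasing, and $\ell_i(0)\le u_i(0)$.*

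We call the data *rational piecewise linear* if each $f_i,\varphi_i,\ell_i,-u_i$ is a maximum of explicitly listed rational affine functions, and all other inputs are rational.

### 2.2. Illustration: robust lot-sizing.

Problem (**AP**) is the case

$$
\varphi_i(x)=x,\qquad u_i(b)=\bar\xi_i+\hat\xi_i\min\{b,1\},\qquad \ell_i(b)=\bar\xi_i-\hat\xi_i\min\{b,1\}.
$$

In lot-sizing, $x_i$ is the demand up to period $i$. Let $X_i$ be the production up to that period, and let $\alpha_i,\beta_i\ge 0$ be the unit backlog and holding costs. Then $f_i(x)=\max\{\alpha_i(x-X_i),\ \beta_i(X_i-x)\}$. Assumption 1 allows any other convex function of the stock level as well.

### 2.3. Complexity of the adversarial problem.

Replacing $\min\{b,1\}$ by $\min\{b/a_i,1\}$ yields a weighted budget $\sum_i a_i|\eta_i|\le\Gamma$. Proposition A.1 shows that the model (2.1) is NP-hard for weighted budgets. It also shows that the polynomial dependence on $\Gamma/\epsilon$ obtained below cannot, in this generality, be replaced by a polynomial dependence on $\log(\Gamma/\epsilon)$ unless P = NP.

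## 3. A dynamic programming algorithm.

Assumptions 1 and 2 hold throughout this section. We first derive optimality conditions for a discretized and perturbed problem. We then solve that problem, choosing the perturbation along the way. Finally, we remove the error due to the perturbation.

### 3.1. Optimality conditions.

We begin by attaching a price to each stage of a scenario.

**LEMMA 3.1.** *Let $\xi^*$ have states $x_i^*,s_i^*$. There are numbers $y_1,\dots,y_n$ and $y_{n+1}=0$ such that*

$$
f_i(x)+y_{i+1}\varphi_i(x)\ \ge\ f_i(x_i^*)+y_{i+1}s_i^*+y_i(x-x_i^*),\qquad\forall x\in\mathbb R,\ i=1,\dots,n.\tag{3.1}
$$

*Moreover, every scenario $\xi$, with states $x_i,s_i$, satisfies, for each $t=1,\dots,n$,*

$$
\sum_{i=t}^n\big(f_i(x_i)-f_i(x_i^*)\big)\ \ge\ y_t(s_{t-1}-s^*_{t-1})+\sum_{i=t}^ny_i(\xi_i-\xi_i^*).\tag{3.2}
$$

*Proof.* For $i=n,\dots,1$, let $y_i$ be a subgradient of $f_i+y_{i+1}\varphi_i$ at $x_i^*$. In case (a) this function is convex. In case (b), if $y_{i+1}\ge0$, it is convex and non-decreasing, so $y_i\ge0$ and the construction continues. This proves (3.1). Taking $x=x_i$ in (3.1) gives

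$$
f_i(x_i)-f_i(x_i^*)\ge y_i(\xi_i-\xi_i^*)+y_i(s_{i-1}-s_{i-1}^*)-y_{i+1}(s_i-s_i^*).
$$

Summing over $i\ge t$ yields (3.2). □

Inequality (3.2) with $t=1$ shows that $F$ has a subgradient at every point, so $F$ is convex.

Fix a unit of budget $h>0$ and an integer $B\ge1$. The set of *options* at stage $i$ is

$$
O_i=\big\{(k,\zeta):\ k\in\{0,\dots,B\},\ \zeta\in\{\ell_i(kh),u_i(kh)\}\big\}.
$$

It has at most $m=2(B+1)$ elements. A *plan with $B$ units* selects $(k_i,\xi_i)\in O_i$ for every $i$, with $\sum_ik_i=B$. Its scenario belongs to $\Xi^{Bh}$.

Let $v(B)$ be the largest cost of such a plan. By convexity, $v(B)$ is the maximum of $F$ over all boxes $\prod_i[\ell_i(k_ih),u_i(k_ih)]$ with $\sum_ik_i=B$. Hence $v$ is non-decreasing. Rounding each $b_i$ in (2.1) up to a multiple of $h$ also shows that

$$
v\big(\lfloor\Gamma/h\rfloor+n\big)\ge\operatorname{opt}(\Gamma).\tag{3.3}
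$$

Given *rewards* $r\in[0,\rho]^n$, the *perturbed problem* maximizes $F(\xi)+\sum_ir_ik_i$ over the plans with $B$ units. A *prefix* of length $t$ is a choice of options for stages $1,\dots,t$. It uses $\sum_{i\le t}k_i$ units, and its *label* is

$$
(s,w)=\Big(s_t,\ \sum_{i\le t}\big(f_i(x_i)+r_ik_i\big)\Big).
$$

**LEMMA 3.2.** *Let $(k^*,\xi^*)$ be optimal for the perturbed problem. Let $(s_t^*,w_t^*)$ be the labels of its prefixes, and let $y$ be given by Lemma 3.1. There is a number $\lambda$ such that:*

1. *for every $t$, option $(k_t^*,\xi_t^*)$ maximizes $y_t\zeta-(\lambda-r_t)k$ over $(k,\zeta)\in O_t$;*
2. *for every $t$, label $(s^*_{t-1},w^*_{t-1})$ maximizes $w+y_ts$ over the labels of all prefixes of length $t-1$ that use $\sum_{i<t}k_i^*$ units;*
3. $0\le\lambda\le v(B+1)-v(B)+\rho(B+1)$.

*Proof.* For integers $k\ge 0$, let $\sigma_i(k)=\max\{y_i\ell_i(kh),y_iu_i(kh)\}$. This equals $y_iu_i(kh)$ if $y_i\ge0$ and $y_i\ell_i(kh)$ otherwise. Thus $\sigma_i$ is concave and non-decreasing.

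By (3.2) with $t=1$, any plan with a larger value of $\sum_i(y_i\xi_i+r_ik_i)$ than $(k^*,\xi^*)$ would have a larger perturbed objective. So $(k^*,\xi^*)$ maximizes this linear function over the plans with $B$ units. In particular, $y_i\xi_i^*=\sigma_i(k_i^*)$ for every $i$. Define

$$
\lambda=\max_{i}\big\{\sigma_i(k_i^*+1)-\sigma_i(k_i^*)+r_i\big\}\ \ge0,
$$

and let $j$ attain the maximum. Whenever $k_i^*\ge1$, we have

$$
\sigma_i(k_i^*)-\sigma_i(k_i^*-1)+r_i\ge\lambda .
$$

For $i=j$ this follows from concavity. For $i\ne j$ it holds because moving one unit from $i$ to $j$ cannot increase the linear function. Therefore $k_i^*$ is a local maximizer, hence a global one, of the concave function $\sigma_i(k)-(\lambda-r_i)k$. This proves 1.

For 2, replace the first $t-1$ options of the optimal plan by a prefix with label $(s,w)$ and the same number of units. By (3.2), the perturbed objective increases by at least $w-w^*_{t-1}+y_t(s-s^*_{t-1})$. This quantity is therefore non-positive.

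For 3, optimality gives $F(\xi^*)\ge v(B)-\rho B$. Give one more unit to stage $j$ and select the endpoint that attains $\sigma_j(k_j^*+1)$. By (3.2),

$$
v(B+1)\ge F(\xi^*)+\lambda-r_j\ge v(B)+\lambda-\rho(B+1).\qquad\square
$$

### 3.2. The algorithm.

The algorithm $\mathrm{DPA}(B,\delta)$ takes a parameter $\delta>0$ and sets

$$
\rho=\frac{\delta}{B+1},\qquad G=nm,\qquad\gamma=\frac\rho G,\qquad C=5(B+1)G.
$$

Each integer $\kappa\in\{0,\dots,C\}$ stands for the guess $\lambda\in[\kappa\gamma,(\kappa+1)\gamma)$. Each reward will have the form $r_t=(g-\frac12)\gamma$ with $g\in\{1,\dots,G\}$. If guess $\kappa$ is correct, then $\lambda-r_t$ lies in the *window*

$$
W(\kappa,g)=\Big[\big(\kappa-g+\tfrac12\big)\gamma,\ \big(\kappa-g+\tfrac32\big)\gamma\Big).
$$

For fixed $\kappa$, these $G$ windows are pairwise disjoint, and none has $0$ as an endpoint.

For every stage $t$, guess $\kappa$ and $K\in\{0,\dots,B\}$, we keep a list $L_t(\kappa,K)$. It contains labels of prefixes of length $t$ that use $K$ units, each stored with one such prefix. Lists are kept *pruned*: duplicates are removed, and a label is retained only if it is the unique maximizer of $w+ys$ over the list for some $y\in\mathbb R$. This is a planar upper hull computation. It preserves $\max(w+ys)$ for every $y$.

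For a label $p$ of a list at stage $t-1$ and an option $o\in O_t$, define

$$
\begin{aligned}
Y(p)&=\{y:\ p\text{ maximizes }w+ys\text{ over its list}\},\\
Y(o,\mu)&=\{y:\ o\text{ maximizes }y\zeta-\mu k\text{ over }(k,\zeta)\in O_t\},\\
M(p,o)&=\{\mu:\ Y(p)\cap Y(o,\mu)\ne\emptyset\}.
\end{aligned}
$$

The set $M(p,o)$ is the projection of an explicit polyhedron in the $(y,\mu)$ plane. It is thus a closed interval, possibly empty or unbounded, and is computed by eliminating $y$. If $p$ belongs to a list with guess $\kappa$, we call the pair $(p,o)$ *$g$-active* when $M(p,o)$ meets $W(\kappa,g)$.

Initially $L_0(\kappa,0)=\{(0,0)\}$ for every $\kappa$, and all other lists are empty. For $t=1,\dots,n$, the algorithm performs three steps.

1. Choose $g\in\{1,\dots,G\}$ that minimizes the total number of $g$-active pairs over all lists of stage $t-1$. Set $r_t=(g-\frac12)\gamma$.
2. For each $g$-active pair formed by $(s,w)\in L_{t-1}(\kappa,K)$ and $(k,\zeta)\in O_t$ with $K+k\le B$, insert into $L_t(\kappa,K+k)$ the label
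$$
\big(\varphi_t(s+\zeta),\ w+f_t(s+\zeta)+r_tk\big).
$$
3. Prune all lists of stage $t$.

It returns a plan with the largest $w$ in $\bigcup_\kappa L_n(\kappa,B)$, or nothing if this union is empty.

The lists of stage $t-1$ depend only on $r_1,\dots,r_{t-1}$, so Step 1 is well defined. It is essential that all guesses share the same rewards, since they then concern one and the same perturbed problem.

**LEMMA 3.3.** *At every stage, the lists contain $O(n^2B^4)$ labels in total. Hence $\mathrm{DPA}(B,\delta)$ uses a number of arithmetic operations, comparisons and function evaluations that is polynomial in $n$ and $B$.*

*Proof.* Consider a non-empty list $L$ of stage $t-1$, with guess $\kappa$. We first claim that, for each $\mu\ne0$,

$$
\big|\{(p,o)\in L\times O_t:\ \mu\in M(p,o)\}\big|\le|L|+3m.\tag{3.4}
$$

Since $L$ is pruned, the closed intervals $Y(p)$ subdivide the real line at $|L|-1$ breakpoints. Since $\mu\neq0$, distinct options define distinct affine functions $y\mapsto y\zeta-\mu k$. The closed intervals $Y(o,\mu)$ therefore have pairwise disjoint interiors. One that has $j$ breakpoints in its interior contains at most $j+2$ breakpoints, so it meets at most $j+3$ of the intervals $Y(p)$. Summing over the options proves (3.4).

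Now suppose that $(p,o)$ is $g$-active. Then either $M(p,o)$ contains the left endpoint of $W(\kappa,g)$, or the left endpoint of $M(p,o)$ lies in $W(\kappa,g)$. For each $g$, (3.4) bounds the number of pairs of the first kind. Because the windows are disjoint, a given pair is of the second kind for at most one $g$. Averaged over $g$, the number of active pairs from $L$ is thus at most

$$
|L|+3m+\frac{m|L|}{G}=\Big(1+\frac1n\Big)|L|+3m .
$$

Let $T_t$ be the total number of labels at stage $t$, and let $Q=(C+1)(B+1)$ be the number of lists per stage. The choice in Step 1 is no worse than the average, so

$$
T_t\le\Big(1+\frac1n\Big)T_{t-1}+3mQ .
$$

Since $T_0\le Q$ and $(1+1/n)^n<3$, we obtain $T_t\le3(1+3mn)Q=O(n^2B^4)$. Each step of the algorithm is polynomial in $T_{t-1}$, $Q$, $m$ and $G$. □

**LEMMA 3.4.** *If $v(B+1)-v(B)\le4\delta$, then $\mathrm{DPA}(B,\delta)$ returns a plan with $B$ units and cost at least $v(B)-\delta$.*

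*Proof.* Let $r\in[0,\rho]^n$ be the rewards chosen by the algorithm. Apply Lemma 3.2 to an optimal plan $(k^*,\xi^*)$ of the corresponding perturbed problem. Part 3 gives $0\le\lambda\le5\delta=C\gamma$, so $\kappa=\lfloor\lambda/\gamma\rfloor$ is one of the guesses.

Write $K_t=\sum_{i\le t}k_i^*$. We show by induction on $t$ that $L_t(\kappa,K_t)$ contains a label $(s,w)$ with

$$
w+y_{t+1}s\ \ge\ w_t^*+y_{t+1}s_t^*.\tag{3.5}
$$

This is clear for $t=0$. Suppose that $p=(s,w)\in L_{t-1}(\kappa,K_{t-1})$ satisfies (3.5) at stage $t-1$.

Every label in this list comes from a prefix with $K_{t-1}$ units. By part 2 of Lemma 3.2, $p$ therefore maximizes $w+y_ts$ over the list, that is, $y_t\in Y(p)$. By part 1, $y_t\in Y(o,\lambda-r_t)$ for $o=(k_t^*,\xi_t^*)$. Hence $\lambda-r_t\in M(p,o)$. This number also lies in $W(\kappa,g)$, where $g$ is the index chosen at stage $t$. So $(p,o)$ is $g$-active, and Step 2 inserts its extension $(s',w')$ into $L_t(\kappa,K_t)$.

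Using (3.1) at $x=s+\xi_t^*$, and then the induction hypothesis, we get

$$
\begin{aligned}
w'+y_{t+1}s'&=w+r_tk_t^*+f_t(x)+y_{t+1}\varphi_t(x)\\
&\ge w+y_t(s-s^*_{t-1})+r_tk_t^*+f_t(x_t^*)+y_{t+1}s_t^*\\
&\ge w_t^*+y_{t+1}s_t^* .
\end{aligned}
$$

Pruning preserves the maximum of $w+y_{t+1}s$, which completes the induction.

Since $y_{n+1}=0$, inequality (3.5) at $t=n$ shows that the returned plan has perturbed value at least $w_n^*\ge v(B)$. Its rewards total at most $\rho B\le\delta$, so its cost is at least $v(B)-\delta$. □

### 3.3. Removing the error.

Lemma 3.4 makes an error comparable to the value of the *next* unit of budget. We want to pay for it with the value of the *previous* extra units. This fails only while $v$ grows geometrically, which cannot last long.

**THEOREM 3.5.** *Suppose that Assumptions 1 and 2 hold. Let $\Gamma\ge0$ and $\epsilon>0$.*

1. *Let $\tau>0$ be given, together with a bound $R\ge\tau$ on the difference between any two values of $F$ on $\Xi^{\Gamma+\epsilon}$. A deterministic algorithm finds $\xi\in\Xi^{\Gamma+\epsilon}$ with $F(\xi)\ge\operatorname{opt}(\Gamma)-\tau$. Its number of arithmetic operations, comparisons and evaluations of $f_i,\varphi_i,\ell_i,u_i$ is polynomial in $n$, $\Gamma/\epsilon$ and $\log(R/\tau)$.*
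2. *For rational piecewise linear data, one can find $\xi\in\Xi^{\Gamma+\epsilon}$ with $F(\xi)\ge\operatorname{opt}(\Gamma)$ in deterministic time polynomial in the input length and $\Gamma/\epsilon$.*

*Proof.* Let $J=\lceil\log_2(1+R/\tau)\rceil$ and take an integer $H\ge n+J$. For part 1 we use $H=n+J$. Set

$$
h=\epsilon/H,\qquad B_0=\lfloor\Gamma/h\rfloor+n .
$$

Run $\mathrm{DPA}(B_0+j,\,2^i\tau)$ for all $0\le j<J$ and $0\le i\le J$, and output the most costly scenario found. Since $(B_0+J)h\le\Gamma+\epsilon$, every plan with at most $B_0+J$ units has its scenario in $\Xi^{\Gamma+\epsilon}$.

For $0\le j\le J$, let $E_j=v(B_0+j)-v(B_0)+\tau$. Then $E_0=\tau\le E_j\le R+\tau\le2^J\tau$. Some $j<J$ satisfies $E_{j+1}\le3E_j$, since otherwise $E_J>3^J\tau$. For this $j$, choose $i\in\{0,\dots,J\}$ such that $\delta=2^i\tau$ satisfies $E_j/2<\delta\le E_j$. Then

$$
v(B_0+j+1)-v(B_0+j)=E_{j+1}-E_j\le2E_j<4\delta .
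$$

By Lemma 3.4, the output satisfies

$$
F(\xi)\ge v(B_0+j)-\delta\ge v(B_0+j)-E_j=v(B_0)-\tau.\tag{3.6}
$$

Part 1 follows from (3.3), Lemma 3.3 and the bound $B_0+J\le H(1+\Gamma/\epsilon)$.

For part 2, bound each $|\xi_i|$ using $\ell_i(\Gamma+\epsilon)$ and $u_i(\Gamma+\epsilon)$, and propagate these bounds through the state recursion. This gives a valid integer $R\ge1$ of polynomial length.

Let $q$ be the product of all denominators in the input, including that of $\epsilon$, and let $D=q^{n+1}$. When $h=\epsilon/H$, each $\xi_i$ of a plan is an integer multiple of $1/(qH)$. By induction, $x_i$ is a multiple of $1/(q^iH)$, while $s_i$ and $f_i(x_i)$ are multiples of $1/(q^{i+1}H)$. So the cost of every plan is a multiple of $1/(DH)$.

Let $H$ be the least positive integer such that

$$
H\ge n+\lceil\log_2(1+2DHR)\rceil,
$$

and set $\tau=1/(2DH)$. Then $H\ge n+J$ and $H=O(n+\log(DR))$. Both $F(\xi)$ and $v(B_0)$ are multiples of $2\tau$, so (3.6) implies $F(\xi)\ge v(B_0)\ge\operatorname{opt}(\Gamma)$.

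Finally, every label is the label of an actual prefix, with rewards that are half-integer multiples of $\gamma$. All labels, and the interval endpoints computed from them, therefore have polynomial length. □

Theorem 1.1 is part 2 applied to the model of Section 2.2, where $\Gamma\le n$.

## 4. Robust feasibility and robust optimization.

In this section $\Xi^\Gamma$ is the polytope (1.1), with $0\le\Gamma\le n$, and the data are rational piecewise linear.

### 4.1. Deciding the robust constraint.

Fix a rational right-hand side $\theta$, such as $d^Tz$ for a given $z$. Define the *critical budget*

$$
\Gamma^*=\inf\{\Gamma\ge0:\ \operatorname{opt}(\Gamma)>\theta\}\in[0,\infty].
$$

**COROLLARY 4.1.** *If $\Gamma\ne\Gamma^*$, one can either certify $\operatorname{opt}(\Gamma)\le\theta$ or find $\xi\in\Xi^\Gamma$ with $F(\xi)>\theta$, in time polynomial in the input length and $1/|\Gamma-\Gamma^*|$. The algorithm does not need to know $\Gamma^*$. In particular, the time is bounded by a fixed polynomial in the input length for all integers $\Gamma\in\{0,\dots,n\}$ except at most one.*

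*Proof.* For $\epsilon=1,\frac12,\frac14,\dots$, apply part 2 of Theorem 3.5 to the pair $(\Gamma,\epsilon)$ and, if $\epsilon\le\Gamma$, to the pair $(\Gamma-\epsilon,\epsilon)$. If the first call returns a cost at most $\theta$, then $\operatorname{opt}(\Gamma)\le\theta$. If the second returns a cost above $\theta$, its scenario lies in $\Xi^\Gamma$ and violates the constraint. We stop in either case.

Suppose that $\epsilon<|\Gamma-\Gamma^*|$. If $\Gamma<\Gamma^*$, the first call returns a cost at most $\operatorname{opt}(\Gamma+\epsilon)\le\theta$. If $\Gamma>\Gamma^*$, the second returns a cost at least $\operatorname{opt}(\Gamma-\epsilon)>\theta$. So the algorithm has stopped by then. At most one integer is at distance less than $\frac12$ from $\Gamma^*$. □

Thus, unless P = NP, a reduction proving the conjecture of [12] must produce instances in which $|\Gamma-\Gamma^*|$ is not bounded below by any inverse polynomial.

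### 4.2. Solving the robust problem.

Suppose that Theorem 1.1 replaces the exact separation step in row-and-column generation, for an arbitrary set $\mathcal Z$. The master problem is then a relaxation of $(\mathbf P_{\Gamma+\epsilon})$. As soon as the returned scenario is not violated, the current solution is feasible for $(\mathbf P_\Gamma)$. For polytopes, the same guarantee can be reached in polynomial time.

**COROLLARY 4.2.** *Let $\mathcal Z$ be a polytope given by rational inequalities, and let each $f_i(x,z)$ be a maximum of explicitly listed rational affine functions of $(x,z)$. In time polynomial in the input length and $1/\epsilon$, one can either conclude correctly that $(\mathbf P_{\Gamma+\epsilon})$ is infeasible, or find a solution that is feasible for $(\mathbf P_\Gamma)$ and costs no more than any feasible solution of $(\mathbf P_{\Gamma+\epsilon})$.*

*Proof.* We use the following result [7, Theorem 6.4.1]. Given a strong separation oracle for a rational polyhedron, and a bound on the length of each inequality in some description of it, one can find a point of the polyhedron or prove it empty in oracle-polynomial time.

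Let $\mathcal K$ be the feasible set of $(\mathbf P_{\Gamma+\epsilon})$. It is described by $\mathcal Z$ and by one linear inequality for each vertex of $\Xi^{\Gamma+\epsilon}$ and each choice of affine pieces. Each of these inequalities has polynomial length.

For rational $T$, run the above algorithm on $\mathcal K_T=\{z\in\mathcal K:c^Tz\le T\}$ and answer a query $z$ as follows.

- If $z\notin\mathcal Z$ or $c^Tz>T$, return the violated inequality.
- Otherwise, compute $\xi$ by Theorem 1.1. If its cost exceeds $d^Tz$, the affine pieces active at $(\xi,z)$ give an inequality that is valid for $\mathcal K$ and violated by $z$. Return it.
- Otherwise $z$ is feasible for $(\mathbf P_\Gamma)$, and we stop.

All answers given before stopping are valid for $\mathcal K_T$. Hence this test either proves $\mathcal K_T$ empty or finds a feasible solution of $(\mathbf P_\Gamma)$ with cost at most $T$.

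Choose an integer $N$ of polynomial length such that $|c^Tz|<N$ on $\mathcal Z$ and such that $c^*=\min_{\mathcal K}c^Tz$, if finite, has denominator at most $N$. If the test proves $\mathcal K_N$ empty, report infeasibility. Otherwise, bisection gives $T^-<T^+$ with $T^+-T^-<1/N^2$, such that $\mathcal K_{T^-}$ is empty and a solution of cost at most $T^+$ has been found.

The interval $(T^-,T^+]$ contains at most one fraction with denominator at most $N$. If there is one, compute it by continued fractions and test it too. Return the cheapest solution found. If $c^*>T^+$, its cost is below $c^*$. If $c^*\le T^+$, the fraction equals $c^*$, and the last test yields a solution of cost at most $c^*$. □

## 5. Extensions.

The three settings below are all reduced to part 2 of Theorem 3.5. Costs and parameters are rational piecewise linear throughout.

### 5.1. Inventory distribution.

In the model of [12, Section 5.1], several retailers each pay convex costs on their own cumulative demand, and they share one budget. List the periods of the first retailer, then those of the second, and so on. Set $\varphi_i\equiv0$ at the last period of each retailer and $\varphi_i(x)=x$ elsewhere. Assumption 1(a) holds, so the conclusions of Theorem 1.1 and Corollary 4.1 apply, for any number of retailers.

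### 5.2. Time windows and release times.

Consider a fixed route with hard opening times $a_i$ and soft deadlines $a_i'$, as in [12, Section 5.2]. Let $x_i$ be the arrival time at the $i$th customer, and let $\alpha_i\ge0$ be the unit penalty for lateness. Then

$$
\varphi_i(x)=\max\{a_i,x\},\qquad f_i(x)=\alpha_i\max\{0,\ a_i-a_i',\ x-a_i'\}.
$$

Assumption 1(b) holds, so the same two conclusions apply. A job sequence with release times and weighted tardiness has the same form. Several vehicles or machines that share a budget are handled by setting $\varphi_i\equiv0$ at the end of each route.

### 5.3. Ellipsoidal uncertainty.

Let $\mathcal E^\Gamma=\{\xi:\ \xi_i=\bar\xi_i+\hat\xi_i\eta_i,\ \sum_i\eta_i^2\le\Gamma\}$, with or without the additional restriction $\|\eta\|_\infty\le1$.

**COROLLARY 5.1.** *Suppose that Assumption 1 holds, that the $f_i$ and $\varphi_i$ are rational piecewise linear, and that $\epsilon\in(0,1]$. One can find $\xi\in\mathcal E^{\Gamma+\epsilon}$ with $F(\xi)\ge\max_{\mathcal E^\Gamma}F$ in time polynomial in the input length, $\Gamma$ and $1/\epsilon$.*

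*Proof.* Let $N=\lceil n/\epsilon\rceil$, $T=\lceil\Gamma\rceil+2$ and

$$
\omega(\eta)=\max\{2t\eta-t^2:\ t\in\tfrac1N\mathbb Z,\ |t|\le T\}.
$$

We have $0\le\omega(\eta)\le\eta^2$ everywhere. Moreover, $\omega(\eta)\ge\eta^2-1/(4N^2)$ for $|\eta|\le T$, and $\omega(\eta)>\Gamma+1$ for $|\eta|>T$.

Let $\Xi^\Gamma$ be obtained from $\mathcal E^\Gamma$ by replacing each $\eta_i^2$ with $\omega(\eta_i)$. The bounds above give $\mathcal E^\Gamma\subseteq\Xi^\Gamma$ and $\Xi^{\Gamma+\epsilon/2}\subseteq\mathcal E^{\Gamma+\epsilon}$.

For $b\ge0$, the condition $\omega(\eta)\le b$ reads $|\eta|\le\min_t(b+t^2)/(2t)$, where $t$ ranges over the positive grid points. This bound is concave, non-decreasing and piecewise linear in $b$, and so is its minimum with $1$. Hence $\Xi^\Gamma$ has the form (2.1), and part 2 of Theorem 3.5 applies with $\epsilon/2$. □

## Appendix. NP-hardness for weighted budgets.

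**PROPOSITION A.1.** *Consider the model (2.1) with rational piecewise linear data, $\varphi_i(x)=x$, each $f_i$ a maximum of two affine functions, and Γ encoded in binary. It is NP-hard to find $\xi\in\Xi^{\Gamma+1/8}$ with $F(\xi)\ge\operatorname{opt}(\Gamma)$.*

*Proof.* We reduce from the subset sum problem, with positive integers $a_1,\dots,a_n$ and integer target Γ. Let $A=\sum_ia_i$ and $N=8A+1$, and set

$$
\ell_i\equiv0,\qquad u_i(b)=N^i\min\{1,b/a_i\},\qquad f_i(x)=a_i\max\{0,\ 2x/N^i-1\}.
$$

The scenarios of $\Xi^\Gamma$ are given by $\xi_i=N^i\eta_i$, with $\eta\in[0,1]^n$ and $\sum_ia_i\eta_i\le\Gamma$. Since $\eta_i\le x_i/N^i\le\eta_i+1/(N-1)$, we have

$$
\Phi(\eta)\le F(\xi)\le\Phi(\eta)+\tfrac14,\qquad\text{where }\ \Phi(\eta)=\sum_ia_i\max\{0,2\eta_i-1\}.
$$

If some subset sums to Γ, then $\operatorname{opt}(\Gamma)\ge\Gamma$.

Suppose that no subset does. The convex function $\Phi$ is maximized at a vertex of the set of feasible $\eta$. At an integral vertex, $\Phi(\eta)=\sum_ia_i\eta_i\le\Gamma-1$. At any other vertex, the budget is tight and exactly one coordinate $\eta_j$ is fractional. Then $a_j\eta_j$ is an integer between $1$ and $a_j-1$, so

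$$
\Phi(\eta)=\Gamma-\min\{a_j\eta_j,\ a_j-a_j\eta_j\}\le\Gamma-1 .
$$

Increasing the budget by $1/8$ increases the maximum of $\Phi$ by at most $1/4$. Hence $\operatorname{opt}(\Gamma+1/8)\le\Gamma-\frac12$.

A scenario as in the statement thus has cost at least Γ if and only if some subset sums to Γ. □
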